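\documentclass[envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\nfl}{\textsc{nfl}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Mach}{\mathcal{M}}
\newcommand{\Kh}{\widehat{K}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\monus}{\mathbin{\dot{-}}}
\newcommand{\tk}[1]{\mathsf{#1}}
\newcommand{\fm}[1]{\mathit{#1}}
\newcommand{\cc}[1]{\textup{\textsf{#1}}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\bo}{\mathbf{1}}

\begin{document}
\title{The Complexity of No Free Lunch Planning\\ with Attention Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An agent that pays for observations out of a finite attention budget can make
only finitely many of them. Belardinelli and Rendsvig used this to prove that
plan existence is decidable for their No Free Lunch (\nfl) actions, and
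conjectured that it is \cc{NP}-complete. We determine its complexity, reading
their update so that it preserves equivalence relations. For any fixed set of
at least two agents, the problem is \cc{2-NEXPTIME}-complete when the attention
bound is given in binary, \cc{NEXPTIME}-complete when it is given in unary, and
\cc{PSPACE}-complete for each fixed positive bound. The last case becomes
\cc{NP}-complete if the input lists what each agent can observe in each event.
We also prove that \nfl\ planning remains decidable when one agent has
unlimited attention, but not when two do. These results follow from a
classification of the problem by the two largest budgets.
\end{abstract}

\section{Introduction}

A plan for several agents must often control who learns what, and who knows
that they have learned it. Dynamic Epistemic Logic (DEL) can express such
plans, but deciding whether one exists is impossible in general
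\cite{BA11,AB13}. One natural restriction comes from the agents themselves:
observing takes attention, and they have a limited supply of it.

Belardinelli and Rendsvig \cite{BR21} made this precise. In their \emph{No Free
Lunch} (\nfl) actions, an agent distinguishes events only by paying for the
answer to a question. Their main theorem says that plan existence is decidable
for these actions, with preconditions of any modal depth, when every agent's
attention is at most a finite bound $N$. An action that consumes no attention
amounts to a public announcement, and by analogy with planning for public
announcements they conjectured that the problem is \cc{NP}-complete.

We strengthen their theorem in two ways. First, finiteness is needed for all
agents but one. Second, we give matching upper and lower complexity bounds,
which depend on the two largest budgets. In particular, the conjecture fails
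unconditionally if there are at least two agents and $N$ is part of the input.
The reason is that a few paid actions can build a very large state, which free
announcements can then use as a write-once memory.

Sec.~\ref{sec:attention} recalls the framework and admits infinite budgets. We
keep all accessibility relations equivalence relations;
Remark~\ref{rem:reading} explains how this settles some details of the update
rule in \cite{BR21}.

Sec.~\ref{sec:emulation} contains two emulations. Reachable states are emulated
by tables of bounded size, provided that at most one budget is infinite.
In the other direction, \nfl\ actions for two agents emulate queue machines,
with an amount of memory determined by the budgets.

Sec.~\ref{sec:planning} derives the main results.
Theorem~\ref{thm:upper} gives decidability with one unlimited agent.
Theorem~\ref{thm:main} gives the classification for any fixed set of at least
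two agents. With finite budgets the problem is \cc{2-NEXPTIME}-complete, with
one infinite budget it is \cc{3-EXPSPACE}-complete, and with two it is
undecidable (numbers being written in binary). Corollary~\ref{cor:source}
settles the conjecture for binary, unary and fixed $N$, and
Proposition~\ref{prop:single} treats a single agent.
Sec.~\ref{sec:final} discusses the results and two open questions.

\medskip
\noindent
The closest earlier work is \cite{BR21}, and we reuse its observation that an
action without expenditure is an announcement. We know of no later result on
the complexity of its planning problem. Subsequent logics of attention
\cite{BB23,BBW25} concern what agents attend to, and \cite{DGG24} studies
axiomatization, satisfiability and model checking for queries paid from a
budget. For DEL planning without resources, see the survey \cite{BCPS20}.
There, \cc{NP}-completeness for public announcements is due to \cite{BJS15},
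and undecidability is known for a fixed action and goal \cite{LPS18}.
Achilleos \cite{Ach26} recently proved undecidability for preconditions of
modal depth one without postconditions, and \cc{NP}-completeness of that
problem for one S5 agent. Like his reduction, ours records the current stage by
the presence of auxiliary worlds. Our tables extend the counting of
bisimulation types used for one agent in \cite{BA11}, and resemble the subset
construction for games of incomplete information \cite{Reif84}. Using one
exponential structure to index the bits of a larger counter goes back to
Stockmeyer \cite{Sto74}. The simulation of tapes by queues is folklore.

Three auxiliary results have a proof sketch where they are stated and a full
proof in the Proof Appendix.

\section{Attention and No Free Lunch}\label{sec:attention}

The notions in this section are those of \cite{BR21}, with $\infty$ added as a
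possible amount of attention.

\subsection{Language and States}

Fix a finite set $I\neq\emptyset$ of agents and a countably infinite set $\Phi$
of proposition atoms. An \emph{attention bound} is an
$N\in\Nat\cup\{\infty\}$, and $[N]=\{n\in\Nat\cup\{\infty\}: n\le N\}$. The
language $\Lang$ is given by
\[
\varphi::=\top\mid p\mid(\alpha_i<n)\mid(\alpha_i=n)\mid\neg\varphi\mid
\varphi\wedge\varphi\mid K_i\varphi
\]
with $p\in\Phi$, $i\in I$ and $n\in[N]\cap\Nat$. We write $\Kh_i$ for
$\neg K_i\neg$ and $(\alpha_i\ge n)$ for $\neg(\alpha_i<n)$. Put
$n\monus c=\max\{0,n-c\}$ and $\infty\monus c=\infty$.

\begin{definition}
An \emph{attention state} is $s=((W,R,V,A),w_0)$, where $W$ is a finite set of
worlds, $w_0\in W$ is the actual world, each $R_i$ is an equivalence relation
on $W$, $V:\Phi\to\mathcal P(W)$ is a valuation, and each $A_i:W\to[N]$ is
constant on $R_i$-classes. The \emph{budget} of $i$ in $s$ is
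$\beta_i=\max_{w\in W}A_i(w)$.
\end{definition}

The \emph{attention atoms} $(\alpha_i<n)$ and $(\alpha_i=n)$ hold at $w$ when
$A_i(w)<n$ and $A_i(w)=n$, respectively. The other truth clauses are standard.
We write $\varphi\vDash\psi$ if $\varphi\to\psi$ holds in all attention states.
Bisimulations are as usual, except that related worlds must also agree on every
$A_i$. Bisimilar states satisfy the same formulas, by induction on formulas.

\subsection{No Free Lunch Actions}

\begin{definition}
An \emph{\nfl\ action} is $X=(E,Q,\pre,\chi,c,e_X)$, where $E$ is a finite set
of events, $e_X\in E$ is the actual event, each $Q_i$ is an equivalence
relation on $E$, and $\pre:E\to\Lang$. Agent $i$ has a \emph{question}
$\chi_i\in\Lang$ with \emph{cost} $c_i\in\Nat$, where $c_i=0$ iff
$\chi_i=\top$.
\end{definition}

We have omitted some redundant data from \cite{BR21}. Its default relation
$Q_i^*$ equals $E\times E$ in \nfl\ actions, which makes costs independent of
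the event. The costs of questions that are not asked play no role.

The \emph{answer} of $e$ to $i$ is $1$ if $\pre(e)\vDash\chi_i$, and $0$
otherwise. Let $\approx_i$ relate events with equal answers. An agent who can
pay for its question remains unable to distinguish events related by $Q_i$ or
$\approx_i$. Define the \emph{observation} $o_i(e)\in\{0,1\}$ to be the answer
of $e$ if $Q_i\subseteq{\approx_i}$, and $0$ otherwise. Then $o_i(e)=o_i(f)$
holds exactly for the pairs in the equivalence relation generated by
$Q_i\cup{\approx_i}$. If $c_i=0$, then $o_i$ is constant.

\begin{definition}\label{def:update}
$X$ is \emph{applicable} to $s=((W,R,V,A),w_0)$ if $w_0$ satisfies
$\pre(e_X)$. The worlds of the update $s\otimes X$ are the pairs $(w,e)$ such
that $w$ satisfies $\pre(e)$, and $(w_0,e_X)$ is actual. The world $(w,e)$ has
the valuation of $w$ and attention values $A_i(w)\monus c_i$. It is related to
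$(v,f)$ for $i$ iff
\[
wR_iv\quad\text{and}\quad\bigl(c_i>A_i(w)\ \text{ or }\ o_i(e)=o_i(f)\bigr).
\]
A set $\Sigma$ of actions \emph{reaches} $\varphi$ from $s$ if some finite
sequence of its members is applicable in turn, starting at $s$, and ends in a
state satisfying $\varphi$.
\end{definition}

Updates preserve bisimilarity: relate $(w,e)$ to $(w',e)$ whenever $w$ is
related to $w'$. We may therefore replace a state by a bisimilar one at any
point of a plan.

\begin{remark}\label{rem:reading}
The formula displayed in \cite[Def.~8]{BR21} removes links between events with
different answers in one direction only. We remove both directions, as do the
examples there and the proof of its Prop.~20. We also close
$Q_i\cup{\approx_i}$ under transitivity, so that the update is an attention
state, and we cover the case $c_i=A_i(w)=0$, where nothing is observed. Our
lower bounds use only identity relations $Q_i$, for which the closure changes
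nothing. See also Remark~\ref{rem:closure}.
\end{remark}

Computing an update involves entailment tests. We use the following facts
\cite{Lad77,HM92}: multi-agent S5 has the finite model property, and its
satisfiability problem is \cc{NP}-complete for one agent and
\cc{PSPACE}-complete for two or more.

\begin{lemma}\label{lem:entail}
Given $N$, $\varphi$ and $\psi$, with numbers in binary, deciding
$\varphi\vDash\psi$ is in \cc{PSPACE}, and in \cc{coNP} if $|I|=1$.
\end{lemma}
\begin{proof}[sketch]
Only polynomially many intervals of attention values matter. They can be
represented by what each agent knows about fresh atoms. \qed
\end{proof}

\section{Two Emulations}\label{sec:emulation}

The first subsection supplies our upper bounds, and the other two supply the
lower bounds from \cc{NEXPTIME} upwards.

\subsection{Attention States and Tables}\label{sec:tables}

Fix a state $s_0=((W,R,V,A),w_0)$ with budgets $\beta_i$, and an agent $a$. We
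describe a world of a later state by its origin in $W$ and the bits that each
agent has observed.

\begin{definition}
A \emph{table} $\tau$ consists of a finite set $U$ of pairs $(w,h)$, where
$w\in W$ and $h=(h_i)_{i\in I}$ is a tuple of binary strings, an actual element
of $U$, and maps $A'_i:W\to[N]$ that are constant on $R_i$-classes. We identify
$\tau$ with the state on $U$ in which $(w,h)$ has the valuation of $w$ and
attention values $A'_i(w)$, and is related to $(v,g)$ for $i$ iff $wR_iv$ and
$h_i=g_i$.
\end{definition}

The state $s_0$ is a table with empty strings and $A'=A$. Call $X$
\emph{charged to $i$} at $\tau$ if $c_i>0$ and $A'_i(w)>0$ for some $w\in W$.
For $X$ applicable to $\tau$, map the worlds of $\tau\otimes X$ by
$\pi((w,h),e)=(w,h')$, where
\[
h'_i=\begin{cases}
h_i & \text{if $X$ is not charged to $i$,}\\
h_i\,0 & \text{if $X$ is charged to $i$ and $c_i>A'_i(w)$,}\\
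h_i\,o_i(e) & \text{if $X$ is charged to $i$ and $c_i\le A'_i(w)$.}
\end{cases}
\]
Let $\tau[X]$ be the table on the image of $\pi$, with the image of the actual
world as actual element and with the maps $A'_i\monus c_i$.

\begin{lemma}\label{lem:tableupdate}
$\tau[X]$ is bisimilar to $\tau\otimes X$.
\end{lemma}
\begin{proof}
The map $\pi$ is onto and preserves the actual world, valuation and attention.
So it suffices to show that $((w,h),e)$ and $((v,g),f)$ are related for $i$ iff
their images are. Both require $wR_iv$, so assume this. Then
$A'_i(w)=A'_i(v)$, and the same case of the definition applies to both worlds.
In the first case, either $c_i=0$ and $o_i$ is constant, or $c_i>0=A'_i(w)$.
Thus in the first two cases both pairs are related iff $h_i=g_i$. In the third,
both are related iff $h_i=g_i$ and $o_i(e)=o_i(f)$. \qed
\end{proof}

The \emph{slice} of a string $g$ is
$U[g]=\{(w,(h_i)_{i\neq a}):(w,h)\in U,\ h_a=g\}$. To \emph{reduce} a table,
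choose one representative among all strings with the same nonempty slice, and
replace each $h_a$ by its representative, also in the actual element. Then
rename the representatives by the binary numerals $0,1,10,\dots$

\begin{lemma}\label{lem:reduce}
A table is bisimilar to its reduction.
\end{lemma}
\begin{proof}
The renaming is an isomorphism, so ignore it. Let $\rho$ be the map replacing
$h_a$ by its representative. Its image is a subset of $U$, which it fixes
pointwise. It preserves valuation, attention and all relations, so only the
back condition remains. Let $\rho(w,h)$ be related for $i$ to a world $(v,g)$
in the image. If $i\neq a$, then $(v,g)$ is also related to $(w,h)$, and
$\rho(v,g)=(v,g)$. If $i=a$, then $g_a$ represents $h_a$, so $U[g_a]=U[h_a]$.
Replacing $g_a$ by $h_a$ in $(v,g)$ therefore gives an element of $U$. It is
related to $(w,h)$ for $a$, and $\rho$ maps it to $(v,g)$. \qed
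\end{proof}

To \emph{execute} a sequence of actions \emph{on tables}, start with $s_0$ and,
for each action $X$, pass from $\tau$ to the reduction of $\tau[X]$.

\begin{proposition}\label{prop:tables}
Suppose that $\beta'=\sum_{i\neq a}\beta_i$ is finite, and put
\begin{equation}\label{eq:S}
m=|W|\cdot2^{\beta'},\qquad S=m\cdot 2^{\min\{\beta_a,\,m\}}.
\end{equation}
In the execution on tables of any sequence applicable to $s_0$, each table is
bisimilar to the corresponding state, at most $\beta_i$ actions are charged to
$i$, and each table has at most $S$ worlds.
\end{proposition}
\begin{proof}
Bisimilarity follows from Lemmas~\ref{lem:tableupdate} and~\ref{lem:reduce}. If
$\beta_i$ is finite, then $\max_wA'_i(w)$ starts at $\beta_i$, never increases,
and decreases with each action charged to $i$. This gives the second claim.

For $i\neq a$, the strings $h_i$ in a table thus have a common length, which is
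at most $\beta_i$. So all slices of the table are subsets of one set of size at
most $m$. After reduction, distinct $a$-strings have distinct slices, so at
most $2^m$ of them occur. Their number also starts at $1$, at most doubles with
an action charged to $a$, and does not grow otherwise. Hence it is at most
$2^{\beta_a}$. \qed
\end{proof}

\subsection{No Free Lunch Actions and Boards}

Now let $a,b\in I$ be distinct and $N\ge1$. In the rest of this section, any
other agent has the universal relation and no attention, and asks $\top$. We
reserve two atoms $y_a,y_b$ and call the other proposition atoms \emph{tokens}.

\begin{definition}
A \emph{board} is a finite set of triples $(r,p,t)$, consisting of a
\emph{row}, a \emph{column} and a token, with exactly one triple having the
token $\tk{root}$. Together with constant attention values for $a$ and $b$, it
is an attention state. Its worlds are the triples, $R_a$ relates triples in the
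same row, and $R_b$ relates triples in the same column. The proposition atoms
true at $(r,p,t)$ are $t$, $y_a$ and $y_b$. The $\tk{root}$ triple is actual.
\end{definition}

Rows and columns that contain no triple are ignored. We next define actions by
which $a$ pays to copy rows and $b$ pays to copy columns.

Let $J\subseteq\{a,b\}$. The index $j$ ranges over $\{0,1\}$ if $a\in J$ and is
$0$ otherwise. The index $k$ ranges over $\{0,1\}$ if $b\in J$ and is $0$
otherwise. Given a \emph{guard} $\gamma$ and formulas $\kappa_{jk}$, none
containing $y_a$ or $y_b$, the \emph{board action} $(J,\gamma,\kappa)$ has
events $e_{jk}$, of which $e_{00}$ is actual. Its preconditions are
\begin{gather*}
\pre(e_{00})=\kappa_{00}\wedge\Bigl(\tk{root}\to
 \bigl(\gamma\wedge\textstyle\bigwedge_{i\in J}(\alpha_i\ge1)\bigr)\Bigr),\\
\pre(e_{10})=\kappa_{10}\wedge y_a,\quad
\pre(e_{01})=\kappa_{01}\wedge y_b,\quad
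\pre(e_{11})=\kappa_{11}\wedge y_a\wedge y_b,
\end{gather*}
for those events that exist. Every $Q_i$ is the identity. An agent $i\in J$
asks $y_i$ at cost $1$, and the others ask $\top$. This is an \nfl\ action.

\begin{lemma}\label{lem:board}
Suppose that the root of a board satisfies $\kappa_{00}$ and no other
$\kappa_{jk}$. Then $(J,\gamma,\kappa)$ is applicable iff the root satisfies
$\gamma$ and all agents in $J$ have positive attention. In that case each agent
in $J$ spends one unit, and the update is isomorphic to the board
\[
\{((r,j),(p,k),t):(r,p,t)\text{ satisfies }\kappa_{jk}\}.
\]
\end{lemma}
\begin{proof}
The applicability condition is $\pre(e_{00})$ at the root. If it holds, then
$\pre(e_{jk})$ and $\kappa_{jk}$ are true at the same worlds, since $y_a,y_b$
hold everywhere and the root is unique. An event with $j=1$ has a precondition
entailing $y_a$. The precondition of an event with $j=0$ does not contain
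$y_a$, so it entails $y_a$ only if it is unsatisfiable, and then the event
contributes no world. Hence, if $a\in J$, then $o_a(e_{jk})=j$ for all events
that contribute worlds. If $a\notin J$, then both $o_a$ and $j$ are constant.
In either case two new worlds are related for $a$ iff they agree on $r$ and
$j$. The argument for $b$ is symmetric. \qed
\end{proof}

\subsection{Boards and Queue Machines}

\begin{definition}
A \emph{queue machine} $\Mach$ has a finite set $P$ of states, with distinct
$q_0,q_f\in P$, a finite input alphabet $\Delta$, a finite queue alphabet
$\Gamma\ni\#$, and a set of transitions
\[
(q,\sigma,g,g',q')\in P\times(\Delta\cup\{\varepsilon\})\times
(\Gamma\cup\{\varepsilon\})\times\Gamma\times P.
\]
A \emph{configuration} $(q,v,z)$ consists of a state, the unread input $v$ and
a nonempty queue $z$. The displayed transition is \emph{enabled} if the state
is $q$, $v$ begins with $\sigma$, and either $g=\varepsilon$, or $|z|\ge2$ and
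$z$ begins with $g$. It removes these prefixes $\sigma$ and $g$, appends $g'$
to the queue, and enters $q'$. $\Mach$ \emph{accepts} $u$ if some run from
$(q_0,u,\#)$ enters $q_f$.
\end{definition}

\begin{lemma}\label{lem:queue}
For every nondeterministic one-tape Turing machine there is a queue machine
that accepts $u{\dashv}$ iff the Turing machine accepts $u$, where $\dashv$ is
an end marker. An accepting computation with $t$ steps within
$r\ge|u|+1$ cells gives an accepting run with $(t+1)(r+1)$ steps and queues of
length at most $r+1$.
\end{lemma}
\begin{proof}[sketch]
Guess the number of cells, load the tape into the queue, and rotate the queue
once per step. \qed
\end{proof}

Fix $\Mach$ and an input $u=u_0\cdots u_{|u|-1}$. The emulation has three
stages. First, both agents pay to double the number of columns repeatedly. With
$L$ columns available as bit positions, $a$ then pays $L$ times to create $2^L$
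rows with distinct addresses. Finally, the machine runs on these rows.

\subsubsection{The boards.}
The columns are $*$ and the \emph{positions} $0,\dots,L-1$, where
$L\ge\max\{1,|u|\}$. We regard the elements of $P$, $\Delta$ and $\Gamma$ as
tokens, distinct from each other and from those named below. Column $*$
contains only \emph{flags}: $\tk{root}$, $\tk{grow}$, $\tk{ord}$, $\tk{blank}$,
$\tk{wait}$ and the elements of $P\cup\Gamma$. Positions contain only
$\tk{lo}$, $\tk{hi}$, $\tk{todo}$, the \emph{bits} $\bz,\bo$ and the elements
of $\Delta$. A row has \emph{address} $x=\sum_px_p2^p$ if its only bit at each
position $p$ is $x_p$. Addresses are taken modulo $2^L$.

There are four kinds of rows, which contain only what is listed.
\begin{itemize}
\item There is one \emph{master row}. It has the flags $\tk{root}$ and
$\tk{ord}$, and both $\tk{lo}$ and $\tk{hi}$ at every position. It
\emph{stores} a suffix $v$ of $u$, by having $u_p$ at $p$ for
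$|u|-|v|\le p<|u|$. It may also have $\tk{grow}$ and $\tk{todo}$ tokens.
\item An \emph{order row} has the flag $\tk{ord}$ and some $\tk{lo}$ and
$\tk{hi}$ tokens. We require
\begin{equation}\label{eq:order}
p'<p\quad\text{iff}\quad\text{some order row has $\tk{lo}$ at $p'$ and
$\tk{hi}$ at $p$.}
\end{equation}
\item A \emph{blank row} has the flags $\tk{blank}$, $\tk{wait}$ and all of
$P\cup\Gamma$, and some bits.
\item A \emph{data row} has an address, one flag from $\Gamma$, at most one
flag from $P$, and possibly $\tk{wait}$.
\end{itemize}

\begin{definition}
In a \emph{setup board} of type $(L,n)$, where $0\le n\le L$, the master row
stores $u$, has $\tk{grow}$ iff $n=0$, and has $\tk{todo}$ exactly at the
positions $p\ge n$. For each $x\in\{0,1\}^n$ there is one blank row, with only
the bit $x_p$ at each $p<n$ and both bits at each $p\ge n$. There is one data
row, with address $0$ and flags $\#$ and $q_0$.

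Let $(q,v,z_0\cdots z_{\ell-1})$ be a configuration, with $v$ a suffix of $u$
and $\ell\le2^L$. In a \emph{run board} of type $(L,F,x)$ for it, the master
row stores $v$ and has neither $\tk{grow}$ nor $\tk{todo}$. There is one blank
row for each address in the set $F$. For each $n<\ell$ there is one data row,
with address $x+n$ and flag $z_n$. It has $\tk{wait}$ iff $n>0$. It has the
flag $q$ if $n=\ell-1$, and no flag from $P$ otherwise.
\end{definition}

A setup board of type $(L,L)$ is a run board for $(q_0,u,\#)$, with $x=0$ and
with $F$ the set of all addresses.

\subsubsection{The formulas.}
The following formulas are constant on rows:
\begin{align*}
\fm{Master}&=\Kh_a\tk{root}, &
\fm{Order}&=\Kh_a\tk{ord}\wedge\neg\fm{Master},\\
\fm{Blank}&=\Kh_a\tk{blank}, &
\fm{Data}&=\Kh_a(\textstyle\bigvee\Gamma)\wedge\neg\fm{Blank},\\
\fm{Front}&=\fm{Data}\wedge\neg\Kh_a\tk{wait}, &
\fm{Last}&=\fm{Data}\wedge\Kh_a(\textstyle\bigvee P).
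\end{align*}
On setup and run boards, the first four define the four kinds of rows, and the
last two define the first and the last data row. Further, let
\begin{align*}
\fm{some}(\psi)&=\Kh_b\Kh_a\psi,\\
\fm{below}(\psi)&=\Kh_b\bigl(\tk{hi}\wedge\fm{Order}\wedge
  \Kh_a(\tk{lo}\wedge\Kh_b\psi)\bigr),\\
\fm{first}(\psi)&=\Kh_b\psi\wedge\neg\fm{below}(\psi),\\
\fm{inc}(\psi)&=\Kh_b(\bz\wedge\psi)\leftrightarrow
  \neg\fm{below}(\bz\wedge\psi),\\
\fm{next}(\psi)&=K_a\bigl((\bo\to\fm{inc}(\psi))\wedge
  (\bz\to\neg\fm{inc}(\psi))\bigr).
\end{align*}

\begin{lemma}\label{lem:formulas}
On setup and run boards:
\begin{enumerate}
\item $\fm{some}(\psi)$ holds at the root iff $\psi$ holds at some world.
\item If $\psi$ is false throughout column $*$, then $\fm{first}(\psi)$ holds
exactly at the worlds of the least position containing a $\psi$-world (nowhere,
if there is none).
\item If $\psi$ defines a single row, with address $x$, then $\fm{next}(\psi)$
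holds in a row with address $x'$ iff $x'=x+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 holds because the root is in column $*$ and every row has a flag. By
\eqref{eq:order}, $\fm{below}(\psi)$ holds at a world in position $p$ iff some
position $p'<p$ contains a $\psi$-world. This gives item 2. For item 3, note
that adding $1$ flips bit $p$ iff no lower bit is $0$. So bit $p$ of $x+1$ is
$1$ iff the statements ``$x_p=0$'' and ``no lower bit of $x$ is $0$'' have the
same truth value. This is what $\fm{inc}(\psi)$ says at position $p$. Finally,
$\fm{next}(\psi)$ compares every bit of the current row with that value. \qed
\end{proof}

Put $\fm{Cur}=\fm{first}(\tk{todo})$, $\fm{Head}=\fm{first}(\bigvee\Delta)$ and
$\fm{New}=\fm{Blank}\wedge\fm{next}(\fm{Last})$.

\subsubsection{The actions.}
The board action $\mathrm{Double}$ has $J=\{a,b\}$, guard $\Kh_a\tk{grow}$, and
\begin{align*}
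\kappa_{00}&=\top, &
\kappa_{01}&=\neg\fm{Order}\wedge
 (\tk{lo}\vee\tk{hi}\vee\tk{todo}\vee\bz\vee\bo),\\
\kappa_{10}&=\tk{ord}\vee(\fm{Master}\wedge\tk{lo}), &
\kappa_{11}&=\tk{hi}\vee(\fm{Order}\wedge\tk{lo}).
\end{align*}
The board action $\mathrm{Split}$ has $J=\{a\}$, guard $\Kh_a\tk{todo}$, and
\begin{align*}
\kappa_{00}&=\neg\tk{grow}\wedge\neg(\fm{Cur}\wedge\tk{todo})\wedge
 \neg(\fm{Cur}\wedge\fm{Blank}\wedge\bo),\\
\kappa_{10}&=\fm{Blank}\wedge\neg(\fm{Cur}\wedge\bz).
\end{align*}
For a transition $\delta=(q,\sigma,g,g',q')$, define the formulas below. Parts
marked $[\cdot]_\sigma$ are omitted if $\sigma=\varepsilon$, and parts marked
$[\cdot]_g$ are omitted if $g=\varepsilon$.
\begin{align*}
\gamma_\delta={}&\neg\Kh_a\tk{todo}\wedge\fm{some}(\fm{New})\wedge
 \neg\fm{some}(\fm{Data}\wedge\fm{next}(\fm{Last}))\\
&\wedge\fm{some}(\fm{Last}\wedge q)\wedge
 [\fm{some}(\fm{Head}\wedge\sigma)]_\sigma\\
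&\wedge[\fm{some}(\fm{Front}\wedge\neg\fm{Last}\wedge g)]_g,\\
\fm{drop}_\delta={}&(\fm{Last}\wedge q)\vee[\fm{Head}\wedge\sigma]_\sigma\\
&\vee[\fm{Front}\vee(\fm{Data}\wedge\fm{next}(\fm{Front})\wedge\tk{wait})]_g,\\
\fm{keep}_\delta={}&\fm{New}\wedge(\bz\vee\bo\vee\tk{wait}\vee g'\vee q').
\end{align*}
There are two board actions with guard $\gamma_\delta$:
\begin{align*}
\mathrm{Free}_\delta:&\quad J=\emptyset, &
 \kappa_{00}&=(\neg\fm{New}\wedge\neg\fm{drop}_\delta)\vee\fm{keep}_\delta;\\
\mathrm{Paid}_\delta:&\quad J=\{a\}, &
 \kappa_{00}&=\neg\fm{drop}_\delta,\qquad\kappa_{10}=\fm{keep}_\delta.
\end{align*}
The first writes on a blank row, and the second writes on a copy of it. Let
$\Sigma_\Mach$ consist of $\mathrm{Double}$, $\mathrm{Split}$ and all
$\mathrm{Free}_\delta$ and $\mathrm{Paid}_\delta$, and let
$\varphi_\Mach=\fm{some}(\fm{Last}\wedge q_f)$. These depend only on $\Mach$,
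and all formulas in them have modal depth at most $7$. For each of these
actions, the root of a setup or run board satisfies $\kappa_{00}$ and no other
$\kappa_{jk}$. So Lemma~\ref{lem:board} applies.

\begin{lemma}\label{lem:steps}
Provided that the agents in $J$ have positive attention:
\begin{enumerate}
\item $\mathrm{Double}$ turns a setup board of type $(L,0)$ into one of type
$(2L,0)$.
\item $\mathrm{Split}$ turns a setup board of type $(L,n)$, $n<L$, into one of
type $(L,n+1)$.
\item On a run board of type $(L,F,x)$ with a queue of length $\ell$, each of
$\mathrm{Free}_\delta$ and $\mathrm{Paid}_\delta$ is applicable iff
$x+\ell\in F$, $\ell<2^L$ and $\delta$ is enabled. The result is a run board
for the successor configuration, whose last data row has address $x+\ell$.
$\mathrm{Free}_\delta$ removes $x+\ell$ from $F$, and $\mathrm{Paid}_\delta$
leaves $F$ unchanged.
\end{enumerate}
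These are the only ways to apply an action of $\Sigma_\Mach$ to a setup or run
board.
\end{lemma}
\begin{proof}
The last claim follows from the conditions on $\tk{grow}$ and $\tk{todo}$ in
the guards, and from Lemma~\ref{lem:board}.

1. No flag satisfies $\kappa_{01}$ or $\kappa_{11}$, so column $(*,1)$ is
empty. Rename $(*,0)$ as $*$ and $(p,k)$ as $p+kL$. Copy $0$ of the master row
keeps everything, and gains $\tk{lo}$, $\tk{hi}$ and $\tk{todo}$ at each new
position. Copy $0$ of the blank row and of the data row keeps everything and
repeats its bits at the new positions. Copy $1$ of these two rows is empty.

For an order row, copy $0$ is the row itself, and copy $1$ is the row with its
positions shifted by $L$. Copy $1$ of the master row is a further order row,
with $\tk{lo}$ exactly at the positions below $L$ and $\tk{hi}$ exactly at the
others. These rows witness the order within the lower half, within the upper
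half, and between the halves, respectively, and they witness no other pair. So
\eqref{eq:order} holds.

2. By Lemma~\ref{lem:formulas}, $\fm{Cur}$ defines position $n$. The master row
loses $\tk{todo}$ at $n$, and $\tk{grow}$ if present. A blank row has two
copies, one losing $\bo$ at $n$ and one losing $\bz$ at $n$. Nothing else is
deleted or copied.

3. The data rows have addresses $x,\dots,x+\ell-1$. By
Lemma~\ref{lem:formulas}, $\fm{New}$ defines the blank row with address
$x+\ell$, if there is one. So the second conjunct of $\gamma_\delta$ says that
$x+\ell\in F$. The third says that no data row has this address, which means
$\ell<2^L$. The remaining conjuncts say that the state is $q$, that the unread
input begins with $\sigma$, and, if $g\neq\varepsilon$, that $\ell\ge2$ and
$z_0=g$. This proves the applicability claim.

The worlds satisfying $\fm{keep}_\delta$ form a data row with address $x+\ell$
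and flags $g'$, $q'$ and $\tk{wait}$. The formula $\fm{drop}_\delta$ is false
in blank rows. Thus $\mathrm{Free}_\delta$ replaces the blank row at $x+\ell$
by this data row, while $\mathrm{Paid}_\delta$ adds the data row and retains
the blank one. Apart from this, both delete exactly the
$\fm{drop}_\delta$-worlds. These are the old state flag, the first stored input
letter if $\sigma\neq\varepsilon$, and, if $g\neq\varepsilon$, the whole data
row at $x$ and the flag $\tk{wait}$ of the data row at $x+1$. That row exists
because $\ell\ge2$. The result is the required run board, with first address
$x$ if $g=\varepsilon$ and $x+1$ otherwise. \qed
\end{proof}

For $L_0\ge\max\{1,|u|\}$ and $\beta_a,\beta_b\in\Nat\cup\{\infty\}$, let
$s(u,L_0,\beta_a,\beta_b)$ be the following setup board of type $(L_0,0)$. The
attention values are $\beta_a$ and $\beta_b$, with
$N=\max\{1,\beta_a,\beta_b\}$. For each $0<n<L_0$ there is an order row with
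$\tk{lo}$ at the positions below $n$ and $\tk{hi}$ at the others. For fixed
$\Mach$, this state has at least $L_0$ and at most $O(L_0^2)$ worlds.

\begin{proposition}\label{prop:machine}
Let $s=s(u,L_0,\beta_a,\beta_b)$. If $\Sigma_\Mach$ reaches $\varphi_\Mach$
from $s$, then $\Mach$ accepts $u$. Conversely, let $d\le\beta_b$ be a natural
number and $L=2^dL_0$. Then $\Sigma_\Mach$ reaches $\varphi_\Mach$ from $s$ in
each of the following cases:
\begin{enumerate}
\item[(a)] $\beta_a\ge d+L$, and some accepting run on $u$ has fewer than $2^L$
steps;
\item[(b)] $\beta_a=\infty$, and in some accepting run on $u$ all queues are
shorter than $2^L$.
\end{enumerate}
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:steps} and induction, every state reachable from $s$ is a
setup board or a run board for a configuration reachable from $(q_0,u,\#)$. The
formula $\varphi_\Mach$ fails on setup boards, and holds on a run board iff its
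state is $q_f$. This proves the first claim.

For the converse, apply $\mathrm{Double}$ $d$ times and $\mathrm{Split}$ $L$
times. Agent $b$ spends $d$ units and $a$ spends $d+L$. The result is a run
board for the initial configuration, with a blank row at every address. In case
(a), follow the run using the actions $\mathrm{Free}_\delta$. Before step
$t<2^L$, the queue has length at most $t$ and only the blank rows at
$1,\dots,t-1$ have been used. Step $t$ needs the blank row at $t$, so it is
applicable. In case (b), follow the run using the actions
$\mathrm{Paid}_\delta$, which never remove a blank row. \qed
\end{proof}

\section{Epistemic Planning with Attention Budgets}\label{sec:planning}

\begin{definition}
An \emph{\nfl\ planning task} $T=(N,s_0,\Sigma,\varphi_g)$ consists of an
attention bound, an initial state, a finite set of \nfl\ actions and a goal
formula. The \emph{plan existence problem} asks whether $\Sigma$ reaches
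$\varphi_g$ from $s_0$. A witnessing sequence is a \emph{solution}.
\end{definition}

The budgets of $T$ are those of $s_0$, and $|T|$ is the length of its encoding.
States and actions are listed explicitly, and numbers are in binary unless
stated otherwise. Completeness refers to polynomial-time many-one reductions.

To separate the cost of planning from that of the entailment tests, we also
consider the \emph{tabulated} problem. Its input lists the observations
$o_i(e)$, with $o_i$ constant if $c_i=0$, and Definition~\ref{def:update} uses
them as given.

The decidability theorem of \cite[Thm.~25]{BR21} is the case of the next result
in which every budget is finite.

\begin{theorem}\label{thm:upper}
Plan existence is decidable for \nfl\ tasks in which at most one agent has an
infinite budget. More precisely, let all agents other than $a$ have finite
budgets, with sum $\beta'$, and let $S$ be as in \eqref{eq:S}.
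\begin{enumerate}
\item Plan existence is decidable in space polynomial in $|T|$ and $S$.
\item If $\beta_a$ is finite too, a solvable task has a solution shorter than
$(\beta_a+\beta'+1)S$. Given the observations, plan existence is then decidable
in nondeterministic time polynomial in $|T|$, $\beta_a$ and $S$.
\end{enumerate}
\end{theorem}
\begin{proof}
The observations can be computed in polynomial space by
Lemma~\ref{lem:entail}. By Proposition~\ref{prop:tables}, we may execute plans
on tables with at most $S$ worlds. Their strings have length $O(1+\log S)$, and
their maps $A'_i$ take space polynomial in $|T|$. Formulas are evaluated on an
explicit state in polynomial time. So testing the goal, testing applicability
and computing the next table all take time polynomial in $|T|$ and $S$.

For item 1, guess actions one at a time, keeping only the current table. By
Savitch's theorem \cite{Sav70}, the nondeterminism can be removed at the price
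of squaring the space.

For item 2, consider a shortest solution. At most $\beta=\beta_a+\beta'$ of its
actions are charged to some agent. Suppose that $X$ is charged to nobody at a
table $\tau$ with worlds $U$. Then $\tau[X]$ has the same maps $A'_i$ and the
same actual element, and its worlds form a subset of $U$. This subset is
proper, since otherwise $\tau[X]=\tau$ and $X$ could be omitted. Reduction adds
no worlds. So at most $S-1$ such actions occur consecutively, and the solution
has length at most $\beta+(\beta+1)(S-1)<(\beta+1)S$. As $\beta'\le\log_2S$, it
can be guessed and checked in the stated time. \qed
\end{proof}

We distinguish four increasingly permissive restrictions on a budget: it may be
at most $\log_2|T|$, at most $|T|$, finite, or arbitrary.

\begin{theorem}\label{thm:main}
Fix a set $I$ of at least two agents. Under the following restrictions on the
two largest budgets, plan existence for \nfl\ tasks is complete for the class
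shown.
\begin{center}
\upshape\small
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{l|cccc}
 & \multicolumn{4}{c}{second largest budget}\\
largest budget & $\le\log_2|T|$ & $\le|T|$ & finite & arbitrary\\ \hline
$\le\log_2|T|$ & \cc{PSPACE} & & & \\
$\le|T|$ & \cc{NEXPTIME} & \cc{NEXPTIME} & & \\
finite & \cc{NEXPTIME} & \cc{2-NEXPTIME} & \cc{2-NEXPTIME} & \\
arbitrary & \cc{EXPSPACE} & \cc{2-EXPSPACE} & \cc{3-EXPSPACE} & \cc{RE}
\end{tabular}
\end{center}
Here \cc{RE} is the class of recursively enumerable languages, so that case is
undecidable. For the tabulated problem, \cc{PSPACE} becomes \cc{NP} and the
other entries are unchanged. Each of these other entries is hard already for a
fixed set of actions and a fixed goal, with formulas of modal depth at most~$7$.
\end{theorem}
\begin{proof}
\emph{Upper bounds.} Solutions can be enumerated and checked, which gives
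membership in \cc{RE}. For the other entries, apply Theorem~\ref{thm:upper}
with $a$ an agent of largest budget. Then $\beta'$ is at most $|I|-1$ times the
second largest budget. In the first three columns, $m=|W|2^{\beta'}$ is
therefore at most polynomial, exponential and doubly exponential in $|T|$,
respectively. Since $S\le m2^m$, item 1 gives the last row. Since a finite
$\beta_a$ is at most $2^{|T|}$, item 2 gives \cc{NEXPTIME} in the first column.

We also have $S\le|W|2^{\beta_a+\beta'}$. In the first three rows this is at
most polynomial, exponential and doubly exponential, respectively. Given the
observations, item 2 yields \cc{NP}, \cc{NEXPTIME} and \cc{2-NEXPTIME}.
Computing the observations takes polynomial space, which affects only the first
of these bounds.

\emph{Lower bounds below the first row.} Take a complete language for the class
in question, a one-tape Turing machine accepting it within the corresponding
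resource bound, and the queue machine $\Mach$ of Lemma~\ref{lem:queue}. For an
input $u$, let $n\ge|u|+1$ be a sufficiently large polynomial in $|u|$. If $u$
is in the language, $\Mach$ has an accepting run on $u{\dashv}$ that satisfies
the bound in the second column below. Otherwise it has no accepting run on
$u{\dashv}$.
\begin{center}
\small
\renewcommand{\arraystretch}{1.4}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{llccc}
class & bound on the run & $\beta_a$ & $\beta_b$ & $d$\\ \hline
\cc{NEXPTIME} & steps $<2^n$ & $n$ & $0$ & $0$\\
\cc{2-NEXPTIME} & steps $<2^{2^n}$ & $n+n2^n$ & $n$ & $n$\\
\cc{EXPSPACE} & queue length $<2^n$ & $\infty$ & $0$ & $0$\\
\cc{2-EXPSPACE} & queue length $<2^{2^n}$ & $\infty$ & $n$ & $n$\\
\cc{3-EXPSPACE} & queue length $<2^{2^{2^n}}$ & $\infty$ & $2^n$ & $2^n$\\
\cc{RE} & none & $\infty$ & $\infty$ & large enough
\end{tabular}
\end{center}
Map $u$ to the task with initial state $s(u{\dashv},n,\beta_a,\beta_b)$,
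actions $\Sigma_\Mach$ and goal $\varphi_\Mach$. This takes polynomial time. By
Proposition~\ref{prop:machine}, with the listed $d$ and $L=2^dn$, the task is
solvable iff $u$ is in the language. Case (a) applies in the first two lines,
and case (b) in the others. Since $n\le|T|$, each line meets the restrictions
of every entry labelled with its class. For the tabulated problem, list
$o_a(e_{jk})=j$ and $o_b(e_{jk})=k$, and constant observations for the other
agents.

\emph{Lower bounds in the first row.} In these reductions all $R_i$ are
universal, all $Q_i$ are identities, and agents other than $a$ have budget $0$
and ask $\top$.

For \cc{PSPACE}, let $\psi$ be a two-agent S5 formula and $y$ a fresh atom.
Take two worlds, with $y$ true only at the non-actual one, and give $a$ one
unit of attention. The only action has an actual event with precondition
$\neg y$ and another event with precondition $y$. Agent $a$ asks $\psi\vee y$
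at cost $1$. The second event has answer $1$, and the first has answer $1$ iff
$\psi$ is valid. If $\psi$ is not valid, one application reaches $K_a\neg y$.
If it is valid, applications change only the attention values. So
$K_a\neg y$ is reachable iff $\neg\psi$ is satisfiable.

For \cc{NP}, public announcements suffice, as in \cite{BJS15}. Let
$B(x_1,\dots,x_r)$ be a Boolean formula. Take worlds $v_0,\dots,v_r$, with
$v_0$ actual, an atom $y_j$ true only at $v_j$, and no attention. For
$1\le j\le r$, take a one-event action with precondition $\neg y_j$ and
questions $\top$. Plans delete arbitrary subsets of $\{v_1,\dots,v_r\}$. So
$B(K_a\neg y_1,\dots,K_a\neg y_r)$ is reachable iff $B$ is satisfiable. \qed
\end{proof}

The conjecture in \cite{BR21} concerns finite $N$, and does not specify an
encoding. The next corollary covers both a bound given in the input and a bound
fixed in advance.

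\begin{corollary}\label{cor:source}
Fix a set of at least two agents. For finite $N$, plan existence for \nfl\
tasks is
\begin{enumerate}
\item \cc{2-NEXPTIME}-complete if $N$ is given in binary;
\item \cc{NEXPTIME}-complete if $N$ is given in unary;
\item \cc{PSPACE}-complete for each fixed $N\ge1$;
\item \cc{NP}-complete for $N=0$, and for each fixed $N$ if tabulated.
\end{enumerate}
In cases 1 and 2 it is not in \cc{NP}. In case 3 it is in \cc{NP} iff
$\cc{NP}=\cc{PSPACE}$.
\end{corollary}
\begin{proof}
All budgets are at most $N$, so $S\le|W|2^{|I|N}$. The upper bounds follow from
Theorem~\ref{thm:upper} and Lemma~\ref{lem:entail}. For $N=0$ no nontrivial
question is affordable, so the observations need not be computed. The four
lower bounds are the reductions above, whose largest budgets are $n+n2^n$, $n$,
$1$ and $0$. Finally, $\cc{NP}\neq\cc{NEXPTIME}$ by the nondeterministic time
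hierarchy theorem \cite{SFM78}. \qed
\end{proof}

\begin{remark}\label{rem:closure}
Corollary~\ref{cor:source} also holds if $Q_i\cup{\approx_i}$ is used without
transitive closure, with the answers listed in the tabulated case. The lower
bounds are unaffected. An action charged to nobody still relates all events for
all agents, so its result is bisimilar to a submodel of the current state. At
most $|I|N$ other actions occur, and each multiplies the number of worlds by at
most $|T|$. So the proof of Theorem~\ref{thm:upper}(2) applies with
$|W|\,|T|^{|I|N}$ in place of $S$.
\end{remark}

With a single agent, large budgets cause no increase in complexity. Recall that
$\Theta_2^p$ is the class of problems solvable in polynomial time with one
round of parallel queries to an \cc{NP} oracle.

\begin{proposition}\label{prop:single}
For $|I|=1$ and arbitrary budgets, plan existence for \nfl\ tasks is
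$\Theta_2^p$-complete, and the tabulated problem is \cc{NP}-complete. Hardness
holds already for budgets $1$ and $0$, respectively.
\end{proposition}
\begin{proof}[sketch]
The agent's information set only shrinks. Between two relevant changes, a plan
merely spends attention, and it suffices to record how often each action is
used. Computing the observations takes one round of \cc{NP} queries, and one
action can encode any such round. \qed
\end{proof}

\section{Final Remarks}\label{sec:final}

Finite attention limits how often an \nfl\ state can grow, but the state may
still become exponentially large in the budget. Theorem~\ref{thm:main} shows
that free announcements can make full use of that size. The two largest budgets
play different roles in it. The second largest limits the size of a slice, and
so the number of different slices that the remaining agent can create. This is
why one unlimited agent leaves the problem decidable.

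The algorithms need the budgets to be given. By
Proposition~\ref{prop:machine}, $\Mach$ accepts a nonempty word $u$ iff
$\Sigma_\Mach$ reaches $\varphi_\Mach$ from $s(u,|u|,\beta,\beta)$ for some
finite $\beta$. Hence it is undecidable whether some finite supply of attention
makes a two-agent task solvable.

Two questions remain. First, \cite{BR21} singles out the \nfl\ actions in which
the disjunction of the preconditions is valid, so that nothing at all is
learned for free. The actions $\mathrm{Free}_\delta$ are not of this kind, and
we leave the exact complexity of that subclass open. Second, we have not tried
to minimize modal depth, and do not know the least depth at which the entries
of Theorem~\ref{thm:main} below the first row are attained.

\section*{Proof Appendix}

\noindent\textbf{Lemma~\ref{lem:entail}.}
Given $N$, $\varphi$ and $\psi$, with numbers in binary, deciding
$\varphi\vDash\psi$ is in \cc{PSPACE}, and in \cc{coNP} if $|I|=1$.

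\begin{proof}
We reduce satisfiability of $\xi=\varphi\wedge\neg\psi$ in attention states to
S5 satisfiability with the same agents. For each $i$, the numbers in $\xi$ cut
$[N]$ into polynomially many nonempty intervals $D_{i,1},\dots,D_{i,r_i}$, on
each of which the attention atoms for $i$ in $\xi$ have constant truth values.
Take fresh atoms $z_{i,l}$ and put
\[
\theta_{i,l}=K_iz_{i,l}\wedge\bigwedge_{l'<l}\neg K_iz_{i,l'}\quad(l<r_i),
\qquad
\theta_{i,r_i}=\bigwedge_{l'<r_i}\neg K_iz_{i,l'}.
\]
In any S5 model, exactly one $\theta_{i,l}$ holds at each world, and it is the
same throughout an $R_i$-class. Obtain $\xi'$ by replacing each attention atom
for $i$ with the disjunction of those $\theta_{i,l}$ for which the atom is true
on $D_{i,l}$. This takes polynomial time.

Given an attention state satisfying $\xi$, make $z_{i,l}$ true exactly where
$A_i$ lies in $D_{i,l}$. Then $\theta_{i,l}$ holds exactly there, so $\xi'$ is
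satisfied. Conversely, given a finite S5 model of $\xi'$, let $A_i(w)$ be the
least element of $D_{i,l}$ for the $l$ such that $\theta_{i,l}$ holds at $w$.
This gives an attention state satisfying $\xi$. \qed
\end{proof}

\noindent\textbf{Lemma~\ref{lem:queue}.}
For every nondeterministic one-tape Turing machine there is a queue machine
that accepts $u{\dashv}$ iff the Turing machine accepts $u$. An accepting
computation with $t$ steps within $r\ge|u|+1$ cells gives an accepting run with
$(t+1)(r+1)$ steps and queues of length at most $r+1$.

\begin{proof}
We use tapes that are infinite to the right only. Write a configuration on $r$
cells as $d_1\cdots d_r$, where the scanned symbol is paired with the state,
and put $d_0=d_{r+1}=\#$. While reading $u{\dashv}$, the queue machine appends
the first $|u|+1$ symbols of the initial configuration, treating $\dashv$ as an
empty cell. It then appends any number of further empty cells. After these $r$
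steps the queue is $\#d_1\cdots d_r$.

A round has $r+1$ steps, each removing one symbol and appending one. The first
step removes and appends $\#$, and guesses an instruction of the Turing machine
and the symbol $d_1$. The step that removes $d_j$ checks the guess made for it,
remembers $d_{j-1}$, and guesses $d_{j+1}$. It appends the $j$th symbol of the
successor configuration, which is determined by these three symbols and the
instruction. It blocks if $d_j$ is scanned and the instruction does not apply
or would move the head onto $\#$. The round ends when the guessed symbol is
$\#$.

After the initialization or a round, the next step must remove and append $\#$,
which verifies any outstanding guess. That step either starts a round or, if
the configuration just written is accepting, enters $q_f$. Thus accepting runs
correspond to accepting computations that stay within the chosen $r$ cells. A
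computation with $t$ steps takes $r+t(r+1)+1=(t+1)(r+1)$ steps. \qed
\end{proof}

\noindent\textbf{Proposition~\ref{prop:single}.}
For $|I|=1$ and arbitrary budgets, plan existence for \nfl\ tasks is
$\Theta_2^p$-complete, and the tabulated problem is \cc{NP}-complete. Hardness
holds already for budgets $1$ and $0$, respectively.

\begin{proof}
We omit agent indices. The \cc{NP}-hardness reduction in
Theorem~\ref{thm:main} uses one agent and budget $0$.

For membership of the tabulated problem in \cc{NP}, write $(C,n)$ for the state
with worlds $C\subseteq W$, actual world $w_0$, the universal relation and
constant attention $n$. The initial state is bisimilar to $(C,A(w_0))$, where
$C$ is the class of $w_0$. If $X$ is applicable to $(C,n)$, the result is
bisimilar to $(C',n\monus c)$. Here $C'$ consists of the $w\in C$ that satisfy
$\pre(e)$ for some $e$ such that $c>n$ or $o(e)=o(e_X)$. The bisimulation is
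the projection from the class of $(w_0,e_X)$.

Call two attention values \emph{alike} if they compare in the same way ($<$,
$=$ or $>$) with $0$, with every cost, and with every number in an attention
atom of $T$. This divides $[N]$ into polynomially many intervals.
Applicability, the set $C'$ and the truth of the goal depend only on $C$ and
the interval of $n$. Call a step \emph{idle} if it changes neither of these.
Since $C$ and $n$ never increase, a plan has polynomially many steps that are
not idle.

Discard the idle steps that leave $n$ unchanged. Each remaining idle step
lowers a finite positive $n$ by exactly its cost, because $\{0\}$ is one of the
intervals. So a maximal block of idle steps starting at $n$ has at most $n$
steps. Any reordering of it is again a block of idle steps with the same
result. A certificate therefore lists the steps that are not idle and, for each
block, the multiplicity of each action in binary. To verify a block at $(C,n)$,
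check that each action used is applicable and preserves $C$, and that $n$ minus
the total cost is in the interval of $n$. This takes polynomial time.

For the untabulated problem we use two results of Buss and Hay \cite{BH91}. A
constant number of rounds of parallel \cc{NP} queries gives only $\Theta_2^p$.
Moreover, the following problem is $\Theta_2^p$-complete: given propositional
formulas $\psi_1,\dots,\psi_r$ and a Boolean formula $B(x_1,\dots,x_r)$, decide
whether $B$ is true when each $x_j$ means ``$\psi_j$ is satisfiable''.

By Lemma~\ref{lem:entail}, one round of queries computes the observations, and
one more query solves the tabulated problem. This gives membership in
$\Theta_2^p$.

For hardness, take indistinguishable worlds $v_0,\dots,v_r$, with $v_0$ actual,
a fresh atom $y_j$ true only at $v_j$, and attention $1$. The only action has
events $e_0,\dots,e_r$, with $e_0$ actual, $Q$ the identity, and
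$\pre(e_j)=y_j\wedge\bigwedge_{l\neq j}\neg y_l$. Its question is
$\bigwedge_{j\ge1}(y_j\to\neg\psi_j)$, at cost $1$. Event $e_0$ has answer $1$.
For $j\ge1$, event $e_j$ has answer $1$ iff $\psi_j$ is unsatisfiable. After
one application, the attention is $0$, and $K\neg y_j$ holds iff $\psi_j$ is
satisfiable. Further applications give isomorphic states. So the goal
$(\alpha=0)\wedge B(K\neg y_1,\dots,K\neg y_r)$ is reachable iff the given
instance is positive. \qed
\end{proof}

\end{document}
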